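# A Power Law for the Minimum-Phase Model of Random Sparse ISI Channels and its Application in Tap Selection

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how much sparsity survives when a channel with $k\ge3$ paths is replaced by its minimum-phase equivalent, the F-model. We first show that, for coprime delays, memory at least three and almost all gains, the F-model has no zero tap unless the channel is already minimum or maximum phase. We then show that it can nevertheless be approximated with a number of taps that does not depend on the delay spread. For i.i.d. Rayleigh gains and any delays, $N$ explicit positions carry all but $O(N^{-3/(k-2)})$ of its expected energy. The main result is that this exponent is exact. Suppose that the gains have a density on $\mathbb C^k$, that no path outweighs all the others together, and that the delays are uniformly random in a window of length $T$. Then, for each $N$ up to a constant fraction of $T$, the $N$th largest tap has order $N^{-(k+1)/(2(k-2))}$ in probability. Consequently, for Rayleigh gains and such delays, the expected $l_1$ norm of the F-model stays bounded as $T\to\infty$ exactly when $k\le4$.

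**Keywords:** Sparse Channels, Minimum Phase, Spectral Factorization, Channel Equalization, Best $N$-Term Approximation

## 1. Introduction

Wireless and underwater links often have a few propagation paths spread over a very long delay. The resulting Inter Symbol Interference (ISI) channel is sparse, and so is its autocorrelation, which describes the output of the matched filter (the X-model). Many equalizers work instead at the output of the whitened matched filter. There the channel is the minimum-phase spectral factor of the autocorrelation (the F-model) [1]. The cost of estimating and cancelling the interference is then governed by the number of significant taps of this factor.

The literature contains two views of this number. Niazadeh et al. [2] base their receiver on the assumption that a very sparse X-model is unlikely to have a non-sparse F-model, and they note that they have no proof. Mietzner et al. [3] observe that minimum-phase prefiltering normally destroys sparsity, and give a numerical example. There are also many methods for placing the taps of sparse equalizers [4, 5, 6], and sums and differences of path delays are familiar candidates. On the mathematical side, Levin proved that the spectral factor of an almost periodic polynomial that is bounded away from zero has absolutely summable coefficients (see [7, Lemma 11]). Lawton obtained approximation bounds for spectral factors of strictly positive polynomials in two variables [8], and asked what remains of Levin's theorem without strict positivity [7, Question 1]. These bounds depend on the minimum of the spectrum, so they do not cover deep fades. We know of no earlier decay rate for the taps of the F-model in that case.

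In this work, we determine this rate for random channels. It is a power law whose exponent depends only on the number of paths.

The results come in three parts. In the first part (Sect. 2), we show that the assumption of [2] fails if sparsity means few non-zero taps.

In the next part (Sect. 3), we show that it holds in an approximate sense, uniformly in the delays. We give one bound for every sparse X-model and a stronger one for Rayleigh fading.

In the last part (Sect. 4), we give the matching lower bound for random delays. It yields a threshold at five paths for the $l_1$ norm, and shows that Levin's theorem fails without strict positivity. All proofs are collected in the Appendix.

## 2. The F-Model of a Sparse ISI Channel

Let $z$ denote the unit delay. A channel with $k=d+1\ge3$ paths is

$$H(z)=\sum_{j=0}^{d}a_jz^{n_j},\qquad 0=n_0<n_1<\dots<n_d=M, \tag{1}$$

with non-zero gains $a_j$. We write $\mathbf n=(n_1,\dots,n_d)$. For vectors, $|\cdot|$ is the maximum norm and $\|\cdot\|$ is the Euclidean norm. The gains are called *Rayleigh* if they are independent standard complex Gaussian variables.

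### 2.1. Review of Spectral Factorization

The X-model is $X(\omega)=\sum_nx_ne^{in\omega}=|H(e^{i\omega})|^2$. The F-model is the unique polynomial $F(z)=\sum_{n=0}^Mf_nz^n$ that has no zeros in $|z|<1$ and satisfies $f_0>0$ and $|F(e^{i\omega})|^2=X(\omega)$. Its zeros are those of $H$, with the ones inside the unit circle reflected to the outside. Equivalently,

$$F(z)=\exp\Big(c_0+2\sum_{n\ge1}c_nz^n\Big),\qquad |z|<1, \tag{2}$$

in which $c_n$ are the Fourier coefficients of $\frac12\log X$. The same definition applies to any non-zero trigonometric polynomial $X\ge0$.

Let $f_1^*\ge f_2^*\ge\cdots$ be the sorted moduli of the taps. The energy lost by keeping the best $N$ taps is

$$\sigma_N(\mathbf f)^2=\sum_{j>N}(f_j^*)^2 .$$

We use $\sigma_N$ for any square-summable family. It is 1-Lipschitz in the $l_2$ norm.

### 2.2. Loss of Exact Sparsity

**Theorem 2.1.** *Assume that $\gcd(n_1,\dots,n_d)=1$ and $M\ge3$. For almost every gain vector in $\mathbb R^k$, and for almost every one in $\mathbb C^k$, the following holds. If some but not all zeros of $H$ lie in $|z|<1$, then all of $f_0,\dots,f_M$ are non-zero.*

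**Remark 1.** By Rouché's theorem, the condition on the zeros holds whenever $|a_j|>\sum_{i\ne j}|a_i|$ for some $0<j<d$. So for Rayleigh gains and coprime delays, the F-model is full with a probability bounded away from zero, however large $M$ is. The X-model has at most $k^2-k+1$ taps.

## 3. Approximate Sparsity for Arbitrary Delays

### 3.1. General Sparse X-Models

The first bound needs no randomness and allows zeros in the spectrum.

**Theorem 3.1.** *Let $d\ge2$. Assume either that $X\ge0$ has exactly $d$ non-zero taps at positive lags, or that $X=|H|^2+N_0$ with $H$ as in (1) and $N_0\ge0$. Then for every $N\ge2$,*

$$\sigma_N(\mathbf f)^2\le C_d\,x_0\,N^{-1/(d-1)}\log N . \tag{3}$$

This is a valid form of the assumption in [2]. For any given relative accuracy, the sparsity of the X-model alone bounds the number of taps needed in the F-model.

### 3.2. Rayleigh Fading Channels

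For an integer $R\ge1$, define

$$S_R=\{m\cdot\mathbf n:\ m\in\mathbb Z^d,\ |m|\le R\}\cap[0,M].$$

Once $m_1,\dots,m_{d-1}$ are chosen, at most two values of $m_d$ are possible. Hence $|S_R|\le2(2R+1)^{k-2}$.

**Theorem 3.2.** *For Rayleigh gains, any delays and all $R,N\ge1$,*

$$\mathbb E\sum_{n\notin S_R}|f_n|^2\le C_kR^{-3},\qquad \mathbb E\,\sigma_N(\mathbf f)^2\le C_kN^{-3/(k-2)} . \tag{4}$$

**Remark 2.** The set $S_R$ depends only on the delays, so a receiver need not move its taps while the gains fade. Theorem 4.1 shows that, for random delays and $N\le cT$, choosing the positions from the gains can reduce the expected loss only by a constant factor.

## 4. The Power Law for Random Delays

We call the gains *balanced* if $|a_j|<\sum_{i\ne j}|a_i|$ for every $j$. We call the delays *uniform in a window $T$* if $\{n_1,\dots,n_d\}$ is a uniformly random $d$-element subset of $\{1,\dots,T\}$, independent of the gains. Put

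$$\gamma_k=\frac{k+1}{2(k-2)} .$$

**Theorem 4.1.** *Let $k\ge3$. Assume that the gains have a fixed probability density on $\mathbb C^k$ and that the delays are uniform in a window $T$. For every $\varepsilon>0$ there are $c,C>0$, depending only on $k$, $\varepsilon$ and the density, with the following property. For each $T$ and each $1\le N\le cT$, outside an event of probability at most $\varepsilon$, balanced gains give*

$$cN^{-3/(k-2)}\le\sigma_N(\mathbf f)^2\le CN^{-3/(k-2)},\qquad cN^{-\gamma_k}\le f_N^*\le CN^{-\gamma_k}. \tag{5}$$

*If the gains instead have a density on $\mathbb R^k$, the same holds for $1\le N\le cT^{1/(3k)}$.*

Thus the sorted taps decay like $N^{-2}$ for three paths, $N^{-5/4}$ for four, and $N^{-1}$ for five.

**Corollary 4.2.** *For Rayleigh gains and delays uniform in a window $T$, with constants depending only on $k$,*

$$\mathbb E\|\mathbf f\|_1\asymp\begin{cases}1,&k=3,4,\\ \log T,&k=5,\\ T^{(k-5)/(2(k-2))},&k\ge6.\end{cases}$$

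*The upper bounds also hold for every fixed set of delays with $M\le T$.*

The proof also applies to real delays. Let $h(t)=\sum_{j=0}^da_je^{i\lambda_jt}$ with $0=\lambda_0<\dots<\lambda_d=1$. The spectral factor of $|h|^2$ is the entire function of exponential type $1/2$ that has modulus $|h|$ on $\mathbb R$ and no zeros in the open upper half-plane. It is unique up to a unimodular constant [7, Lemma 5].

**Corollary 4.3.** *Let $k\ge5$, and let $\lambda_1,\dots,\lambda_d$ be rationally independent. For almost every balanced $a\in(0,\infty)^k$, the spectral factor of $|h|^2$ is uniformly almost periodic, but its Fourier series is not absolutely convergent.*

So strict positivity cannot be dropped from Levin's theorem, even for polynomials. This answers one part of [7, Question 1].

**Remark 3.** The exponent comes from the zeros close to the unit circle. As the path phases vary, a zero crosses the circle, and its reflection has a kink of the form $|y|$. A kink leaves energy $R^{-3}$ above frequency $R$. We show that this energy is spread over about $R^{k-2}$ taps.

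**Remark 4.** Balance is needed. If $|a_j|>\sum_{i\ne j}|a_i|$ for some $j$, then $\sigma_N(\mathbf f)\le C\exp(-cN^{1/(k-2)})$, with constants depending only on the gains (see A.3).

**Remark 5.** The lower bound limits pre-filters of the form $\tilde F/F$ used in [2]. Let $\tilde F$ be causal with at most $N$ taps and $\tilde f_0=f_0$, and let $H$ have no zero on the unit circle. Since $(\tilde F-F)/F$ is analytic in the closed disc and vanishes at $0$, the noise gain is

$$\|\tilde F/F\|_2^2=1+\|(\tilde F-F)/F\|_2^2\ge1+\frac{\sigma_N(\mathbf f)^2}{k\|a\|^2}.$$

## 5. Conclusion

In this paper, we examined the assumption that a sparse ISI channel has a sparse F-model. It fails in the exact sense for generic mixed-phase channels with coprime delays, and holds in an approximate sense for all sparse channels. For balanced random gains and uniform delays, we found the exact order of the sorted taps.

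One gap remains. For the worst gains and delays, Theorems 3.1 and 4.1 only place the decay exponent of $\sigma_N^2/\|a\|^2$ between $1/(k-2)$ and $3/(k-2)$. It would also be useful to extend the real-gain case to the full range $N\le cT$.

## Appendix

Norms on circles and tori use normalized measure. We write $\Delta_vg=g(\cdot+v)-g$ and $\Delta_v^2g=g(\cdot+v)+g(\cdot-v)-2g$. Unless stated otherwise, constants in A.2–A.4 depend only on $d$.

We use the Turán–Nazarov inequality [9]. If $p$ is a non-zero sum of $q\ge2$ exponentials with real frequencies, $I$ is an interval and $E\subset I$ has positive measure, then

$$\sup_I|p|\le\Big(\frac{A|I|}{|E|}\Big)^{q-1}\sup_E|p|,\quad\text{so}\quad\big|\{t\in I:|p(t)|\le u\sup_I|p|\}\big|\le Au^{1/(q-1)}|I|. \tag{6}$$

Here $A$ is an absolute constant.

### A.1. Proof of Theorem 2.1

When the exponents are coprime, the polynomial (1) with indeterminate coefficients has the full symmetric Galois group over $\mathbb C(a_0,\dots,a_d)$ [10]. The same is therefore true over $\mathbb K(a)$ whenever the gains are algebraically independent over a subfield $\mathbb K\subset\mathbb C$.

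Let $\zeta_1,\dots,\zeta_M$ be the zeros, which are almost always distinct. Let $I$ index those in $|z|<1$, so that $0<|I|<M$. If $f_n=0$, then

$$[z^n]\prod_{i\in I}(1-\bar\zeta_iz)\prod_{i\notin I}(z-\zeta_i)=0. \tag{7}$$

*Complex gains.* Almost always, the $2k$ numbers $a_j,\bar a_j$ are algebraically independent over $\mathbb Q$. Taking $\mathbb K=\mathbb Q(\bar a,\bar\zeta)$, and then its conjugate, shows that (7) survives independent permutations of the $\zeta_i$ and of the $\bar\zeta_i$.

Each product in (7) leaves a root unused. Hence, with the other factors fixed, any one factor can take two linearly independent values. By linearity it can be replaced by any polynomial of degree at most one. Replacing the factors one after another gives $[z^n]z^n=0$, a contradiction.

*Real gains.* Almost always, the gains are algebraically independent over $\mathbb Q$. The zeros indexed by $I$ are closed under conjugation, so the bars in (7) can be removed. The resulting identity survives every permutation. Exchange an index $i\in I$ with $j\notin I$ and subtract, using

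$$(1-\zeta_iz)(z-\zeta_j)-(1-\zeta_jz)(z-\zeta_i)=(\zeta_i-\zeta_j)(1-z^2).$$

We obtain an identity with the factor $1-z^2$ and $M-2$ linear factors, valid for every assignment of distinct roots to those factors. Two roots are unused, so the replacement argument applies again. It gives $[z^n](1-z^2)z^l=0$ for all $0\le l\le M-2$. Since $M\ge3$, either $l=n$ or $l=n-2$ is allowed, a contradiction. ∎

### A.2. Proof of Theorem 3.1

In the first case, let $n_1<\dots<n_d=M$ be the positive lags. In both cases $X(\omega)=X^\sharp(\omega\mathbf n)$, where $X^\sharp$ is a real trigonometric polynomial on $\mathbb T^d$ with frequencies $|m|\le1$. Normalize $x_0=1$, so that $1\le\max X\le3^d$.

Suppose that $\tau\mathbf n\equiv v\pmod{2\pi}$ with $|v|\le\delta\le1/2$. We claim that

$$\|\Delta_\tau F\|_2^2\le C\delta\log(1/\delta), \tag{8}$$

where $F$ is regarded as a function of $\omega$.

Fix a level $u$. The numbers $X(\omega+j\tau)-u$, for $0\le j\le\lceil1/\delta\rceil$, are samples of $s\mapsto X^\sharp(\omega\mathbf n+sv)-u$. This sum has at most $3^d$ terms, with frequencies bounded by $d\delta$. A non-zero sum of $q$ exponentials with frequencies bounded by $b$ has at most $3(q-1)+4b\varrho$ zeros in a disc of radius $\varrho$ [11]. So the indicator of $X(\omega+j\tau)>u$ changes at most $C$ times as $j$ varies. Integrating in $\omega$ gives $\|\Delta_\tau1_{\{X>u\}}\|_1\le C\delta$.

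Integrating this against $du/u$ over $[\eta,3^d]$ gives

$$\|\Delta_\tau\log\max(X,\eta)\|_1\le C\delta\log(3^d/\eta).$$

By (6), $\|\log\max(X,\eta)-\log X\|_1\le C\eta^{1/3^d}$. With $\eta=\delta^{3^d}$ we get $\|\Delta_\tau\log X\|_1\le C\delta\log(1/\delta)$.

We pass from $\log X$ to $F$ as in [12]. On the circle, $F=e^G$, where $\operatorname{Re}G=\frac12\log X\le C$ and $\operatorname{Im}G$ is its conjugate function. Thus $|\Delta_\tau F|\le C\min(1,|\Delta_\tau G|)$. By Kolmogorov's weak-type inequality, the set $\{|\Delta_\tau G|>u\}$ has measure at most $C\|\Delta_\tau\log X\|_1/u$. Integrating against $2u\,du$ on $[0,1]$ proves (8).

It remains to average over almost periods, a standard step with Bohr sets. Divide $\mathbb T^{d-1}$ into $q^{d-1}$ cubes of side $\delta=2\pi/q\le1/2$. There is a set $\mathcal A\subset\mathbb Z_M$ with $|\mathcal A|\ge M/q^{d-1}$ for which all the points $2\pi l(n_1,\dots,n_{d-1})/M$, $l\in\mathcal A$, lie in one cube. Since $n_d=M$, (8) applies to $\tau=2\pi(l-l')/M$ for all $l,l'\in\mathcal A$. Averaging over these pairs gives

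$$\sum_n|f_n|^2(1-\psi(n))\le\frac{C\log q}{q},\qquad\psi(n)=\Big|\frac1{|\mathcal A|}\sum_{l\in\mathcal A}e^{2\pi iln/M}\Big|^2 .$$

By Parseval's identity, $\sum_{n=0}^{M-1}\psi(n)=M/|\mathcal A|\le q^{d-1}$. So at most $2q^{d-1}+1$ indices in $[0,M]$ have $\psi(n)\ge1/2$. Keeping those taps, with $q\asymp N^{1/(d-1)}$, proves (3). Bounded values of $N$ are covered by $\sigma_N^2\le x_0$. ∎

### A.3. Lifting to the Torus of Path Phases

The passage to a torus follows the tradition of Helson and Lowdenslager [13] and of Lawton [8]. For $\theta\in\mathbb T^d$, put $\theta_0=0$. Let $H_\theta$ be the channel with gains $a_je^{i\theta_j}$, and let $F_\theta$ be its F-model. Define

$$P(\theta)=H_\theta(1),\qquad\Phi(\theta)=F_\theta(1),\qquad\lambda=\mathbf n/M,\qquad\lambda_0=0 .$$

The function $\Phi$ is continuous, by continuity of the zeros, and $|\Phi|=|P|$. Uniqueness of the F-model gives $\Phi(\theta+\omega\mathbf n)=F_\theta(e^{i\omega})$. Hence the Fourier coefficients $\hat\Phi(m)$ vanish outside

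$$\Lambda=\{m\in\mathbb Z^d:0\le m\cdot\lambda\le1\},$$

and the taps of $F_\theta$ are

$$f_n(\theta)=\sum_{m\cdot\mathbf n=n}\hat\Phi(m)e^{im\cdot\theta}\quad\text{in }L^2(\mathbb T^d). \tag{9}$$

The set $\Lambda$ has at most $2(2R+1)^{d-1}$ points with $|m|\le R$. Changing the phases of the gains only translates $\Phi$. So $|\hat\Phi(m)|$ depends only on $\lambda$ and $r=(|a_0|,\dots,|a_d|)$.

For an interval $I$, let $\Pi_I$ keep the frequencies with $m\cdot\lambda\in I$. Applying M. Riesz's theorem on each circle $\omega\mapsto\theta+\omega\mathbf n$ shows that $\Pi_I$ is bounded on $L^p(\mathbb T^d)$ for $1<p<\infty$, with a bound depending only on $p$.

Fix a real even Schwartz function $\phi$ whose transform $\hat\phi(\xi)=\int\phi(t)e^{i\xi t}dt$ equals $1$ on $[-1,1]$, vanishes outside $[-2,2]$, and takes values in $[0,1]$. Put

$$L=\log|P|,\qquad U(\theta)=\int\phi(t)L(\theta+t\lambda)\,dt,\qquad W=(\Pi_{\{0\}}+2\Pi_{(0,\infty)})U .$$

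On each circle, $W$ is a polynomial in $z=e^{i\omega}$. By (2), it agrees with $\log F_\theta$ through order $z^M$. Higher orders do not affect the first $M+1$ coefficients of the exponential, as is also used in [8, Lemma 2.2]. Therefore

$$\Phi=\Pi_{[0,1]}e^W,\qquad|e^W|=e^U\le C\|a\|. \tag{10}$$

To verify the last inequality, let $p(t)=P(\theta+t\lambda)$ and $s=\sup_{[-1,1]}|p|$. For $b\ge1$, (6) places $\sup_{[-b,b]}|p|$ between $s$ and $(Ab)^ds$. Its second part then gives $\int_{-b}^b|\log(|p|/s)|\le Cb\log(2b)$. Since $\int\phi=1$ and $\phi$ decays rapidly, $U\le\log s+C$. Finally, $s\le\sqrt k\|a\|$.

This also proves Remark 4. If $\sum_{i\ne j}|a_i|<e^{-b}|a_j|$ with $b>0$, the series for $\log(1+x)$ shows that $\sum_m|\hat L(m)|e^{b|m|}<\infty$. This is a Banach algebra norm, and bounded Fourier multipliers act boundedly on it. So $\Phi$ has such a bound uniformly in the delays, and (9) gives $\sum_{n\notin S_R}|f_n|\le Ce^{-bR}$.

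### A.4. Proof of Theorem 3.2

For real $R\ge1$, define

$$B_R^2=\sum_m|\hat\Phi(m)|^2\min(1,|m|/R)^4 .$$

We shall prove that, for Rayleigh gains and all delays,

$$\mathbb E\,B_R^2\le CR^{-3}. \tag{11}$$

This suffices. By (9), $\int\sum_{n\notin S_R}|f_n(\theta)|^2d\theta\le B_R^2$, and $H_\theta$ has the same law as $H$. That is the first bound in (4). The second follows by taking $R\asymp N^{1/(k-2)}$, with $\mathbb E\|\mathbf f\|^2=k$ covering bounded $N$.

The field $P/\sqrt k$ is stationary and Gaussian, with correlation $\rho(v)=k^{-1}\sum_{j=0}^de^{iv_j}$, where $v_0=0$. Since $\lambda_0=0$ and $\lambda_d=1$,

$$1-|\rho(t\lambda)|^2=k^{-2}\sum_{i,j}\big(1-\cos((\lambda_i-\lambda_j)t)\big)\ge4k^{-2}\sin^2(t/2). \tag{12}$$

Throughout, $0<|v|\le1$.

*Step 1: second differences.* For jointly circular standard complex Gaussians with correlation $\rho$, the covariance of the logarithms of their moduli is $\frac14\sum_{l\ge1}|\rho|^{2l}/l^2$ [14, Lemma 3.5.2].

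Let $Y_l$ be the random walk on $\mathbb Z^d$ with steps $e_i-e_j$, where $i,j$ are independent and uniform in $\{0,\dots,d\}$ and $e_0=0$. Its characteristic function is $|\rho|^{2l}$. Hence, for $m\ne0$,

$$\mathbb E|\hat U(m)|^2=\tfrac14\hat\phi(m\cdot\lambda)^2\sum_{l\ge1}l^{-2}\,\mathbb P(Y_l=m).$$

Esseen's concentration inequality [15] and (12) give

$$\sup_x\mathbb P(|Y_l\cdot\lambda-x|\le2)\le C\int_{-1}^1|\rho(t\lambda)|^{2l}dt\le C(l+1)^{-1/2}.$$

Split the walk into two independent halves $Y'$ and $Y''$, and use $|Y_l|^4\le8|Y'|^4+8|Y''|^4$. In each term, apply the last bound to the other half. This gives $\mathbb E\big[|Y_l|^41_{\{|Y_l\cdot\lambda|\le2\}}\big]\le Cl^{3/2}$. The multiplier of $\Delta_v^2$ is $-4\sin^2(m\cdot v/2)$, so

$$\mathbb E\|\Delta_v^2U\|_2^2\le C\sum_{l\ge1}l^{-5/2}\min(1,l^2|v|^4)\le C|v|^3. \tag{13}$$

*Step 2: first differences.* Let $J(\theta)=\int|\phi(t)|\,|P(\theta+t\lambda)|^{-1}dt$. Differentiating $L$ along a segment gives

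$$|\Delta_vU(\theta)|\le C|v|\int_0^1\|a\|J(\theta+sv)\,ds. \tag{14}$$

Let $\xi,\xi'$ be independent standard complex Gaussians, and let $\eta=\rho\xi+\delta\xi'$ with $\delta=\sqrt{1-|\rho|^2}$. Then $\mathbb E[|\eta|^{-3/2}\mid\xi]\le C\max(\delta,|\rho\xi|)^{-3/2}$. Integrating in polar coordinates gives $\mathbb E|\xi\eta|^{-3/2}\le C/\delta$.

Write $P_i=P(t_i\lambda)$. By Hölder's inequality and (12),

$$\mathbb E|P_1P_2P_3|^{-1}\le\prod_{i<j}\big(\mathbb E|P_iP_j|^{-3/2}\big)^{1/3}\le C\prod_{i<j}\Big|\sin\frac{t_i-t_j}2\Big|^{-1/3}.$$

The right side is integrable against $\prod_i|\phi(t_i)|$, by Cauchy–Schwarz in $t_3$. Thus $\mathbb EJ^3\le C$.

The variable $\|a\|J$ is invariant under scaling of $a$, so it is independent of $\|a\|$. Hence $\mathbb E(\|a\|J)^3=\mathbb EJ^3/\mathbb E\|a\|^{-3}\le C$. By (14) and stationarity,

$$\mathbb E\|\Delta_vU\|_3^3\le C|v|^3. \tag{15}$$

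*Step 3: exponentiation.* If $\operatorname{Re}w\le b$ and $\operatorname{Re}w'\le b$, then

$$|e^{w'}-e^w-e^w(w'-w)|\le e^b\min\big(\tfrac12|w'-w|^2,\,2|w'-w|\big)\le e^b|w'-w|^{3/2}.$$

Together with (10) and the $L^2$ and $L^3$ bounds for the projections, this gives

$$\|\Delta_v^2\Phi\|_2^2\le C\|a\|^2\big(\|\Delta_v^2U\|_2^2+\|\Delta_vU\|_3^3\big).$$

The bracket is scale invariant, hence independent of $\|a\|$. So (13) and (15) give $\mathbb E\|\Delta_v^2\Phi\|_2^2\le C|v|^3$. The average of $\sin^4(m\cdot v/2)$ over $|v|\le1/R$ is at least $c\min(1,|m|/R)^4$. Averaging over these $v$ proves (11). ∎

### A.5. A Lower Bound on the Torus

This part is deterministic, and we may take $a=r$. Let $\mathcal B\subset(0,\infty)^k$ be the set of balanced vectors, and let $\Sigma=\{0<\lambda_1<\dots<\lambda_d=1\}$. A prime denotes differentiation in the direction $\lambda$.

**Lemma A.1.** *The functions $\Phi$ and $\Phi'$ are Hölder continuous with exponent $\beta=1/(2k)$, uniformly when $(r,\mathbf n/M)$ stays in a compact subset of $(0,\infty)^k\times\Sigma$.*

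*Proof.* Distinct exponentials are linearly independent. So by compactness, $\sup_{|t|\le1}|P(\theta+t\lambda)|\ge c$ for all $\theta$. Then (6) gives $\int|\phi(t)||P(\theta+t\lambda)|^{-1/k}dt\le C$. The inequality

$$|\log x-\log y|\le k|x-y|^{1/k}(x^{-1/k}+y^{-1/k})$$

now gives $\|\Delta_vU\|_\infty\le C|v|^{1/k}$.

By (10), $\|\Delta_v\Phi\|_p\le C|v|^{1/k}$ for $p=2dk$. The Nikol'skii embedding $B^{s}_{p,\infty}(\mathbb T^d)\subset C^{s-d/p}(\mathbb T^d)$, valid for $d/p<s<1$ [16], proves the claim for $\Phi$. Bernstein's inequality on each circle gives $\|\Delta_v\Phi'\|_\infty\le\|\Delta_v\Phi\|_\infty$. ∎

Call $(r,\lambda)\in\mathcal B\times\Sigma$ *regular* if there are complex numbers $w_j=x_j+iy_j$, $0\le j\le d$, with $|w_j|=r_j$ and

$$\sum_jw_j=0,\qquad\kappa:=\sum_j\lambda_jw_j\in(0,\infty),\qquad\prod_jx_j\ne0,\qquad\sum_j\frac{y_j^2}{x_j}\ne0. \tag{16}$$

In this subsection $x_j$ denotes these real parts.

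**Lemma A.2.** *For each $\lambda\in\Sigma$, the pair $(r,\lambda)$ is regular for almost every $r\in\mathcal B$.*

*Proof.* Consider the real vector space given by $\sum x_j=\sum y_j=\sum\lambda_jy_j=0$. The first two conditions in (16) define an open half-space $V$ in it.

The polynomial $\prod x_j$ is not identically zero on this space. Neither is $\sum_jy_j^2\prod_{i\ne j}x_i$: since $k\ge3$, we can choose a point at which some $y_j\ne0$ and $x_j$ is the only vanishing coordinate of $x$. So the solutions of (16) are dense in $V$.

Every $r\in\mathcal B$ lists the side lengths of a closed planar polygon, and a rotation puts its side vectors in $\overline V$. The regular $r$ are therefore dense in $\mathcal B$. They form a semialgebraic set, so their complement in $\mathcal B$ has measure zero. ∎

**Proposition A.3.** *Each regular pair has a neighbourhood and constants $c,R_0>0$ with the following property. Whenever $(r,\mathbf n/M)$ lies in the neighbourhood, $R\ge R_0$ and $N\ge1$,*

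$$\frac cR\le\sum_{m\ne0}|\hat\Phi(m)|\,g_R(m),\qquad g_R(m)=|m|^{-(d-2)/2}\min\Big(\frac{|m|}R,\frac R{|m|}\Big)^{d+1}, \tag{17}$$

*and*

$$cR^{-3/2}\le\sigma_N(\hat\Phi)+\big(N/R^{d-1}\big)^{1/2}B_R . \tag{18}$$

*Proof.* Let $(r^*,\lambda^*)$ be the regular pair, with $w$ as in (16). Choose $\theta^*$ so that the vector $(r_j^*e^{i\theta_j^*})_j$ is a unimodular multiple of $w$. Put $x=(x_1,\dots,x_d)$ and $y=(y_1,\dots,y_d)$. Then $y\ne0$, $\lambda^*\cdot y=0$ and $\lambda^*\cdot x=\kappa$, so $x$ and $y$ are independent.

Near $\theta^*$, the set $Z=\{P=0\}$ is therefore a smooth manifold of dimension $d-2$, depending smoothly on $r$. For $r=r^*$, its normal space at $\theta^*$ is spanned by $x$ and $y$.

*Step 1: the kink.* Let $\theta\in Z$ be near $\theta^*$, and put $\ell_\theta(v)=v\cdot\nabla P(\theta)/P'(\theta)$. For small $v\in\mathbb R^d$, the entire function $t\mapsto P(\theta+v+t\lambda)$ has a zero $\zeta=-\ell_\theta(v)+O(|v|^2)$.

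By the reflection rule, $\varphi(t)=F_{\theta+v}(e^{it/M})$ vanishes at $\operatorname{Re}\zeta-i|\operatorname{Im}\zeta|$. The function $\varphi$ has exponential type at most one and is bounded by $\sum r_j$ on $\mathbb R$. Hence $|\varphi''|\le C$ on the unit disc. Expanding $\varphi$ at $0$ and using Lemma A.1, we get

$$\Phi(\theta+v)=\Phi'(\theta)\big(\operatorname{Re}\ell_\theta(v)+i|\operatorname{Im}\ell_\theta(v)|\big)+O(|v|^{1+\beta}), \tag{19}$$

uniformly near $(r^*,\lambda^*,\theta^*)$. Moreover $|\Phi'|=|P'|$ on $Z$, because $|\Phi|=|P|$. At the base point, $|P'|=\kappa$ and $\operatorname{Im}\ell(v)=v\cdot y/\kappa$.

*Step 2: curvature.* Let $\mu$ be a probability measure on $Z$, given in a chart by a fixed smooth bump near $\theta^*$. For $d=2$ it is a point mass. We claim that, if its support and the parameter neighbourhood are small enough, then

$$\Big|\int e^{im\cdot\theta}d\mu(\theta)\Big|\le C|m|^{-(d-2)/2}\qquad(m\in\Lambda\setminus\{0\}). \tag{20}$$

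This is trivial for $d=2$. For $d>2$, take $r=r^*$ and a unit vector $u\perp\lambda^*$. The function $u\cdot\theta$ on $Z$ is stationary at $\theta^*$ only if $u=\pm y/\|y\|$. For $\theta^*+v\in Z$, the real part of $\sum w_je^{iv_j}=0$ reads

$$y\cdot v=-\tfrac12\sum_jx_jv_j^2+O(|v|^3).$$

We check that this quadratic form is non-degenerate on the tangent space $\{v\cdot x=v\cdot y=0\}$. A vector in its kernel satisfies $x_jv_j=sx_j+ty_j$ for $1\le j\le d$ and some real $s,t$. Summing over $j$ gives $sx_0+ty_0=0$, so the same relation holds for $j=0$, where $v_0=0$. Then

$$0=\sum_{j=0}^dy_jv_j=t\sum_{j=0}^d y_j^2/x_j .$$

By (16), $t=0$. It follows that $s=0$ and $v=0$.

So for each such $u$, the phase has either a non-zero gradient or a non-degenerate Hessian at $\theta^*$. In both cases, the oscillatory integral with a smooth amplitude of small support is $O(\tau^{-(d-2)/2})$ at frequency $\tau$, uniformly under small smooth changes of the phase [17, Sect. 7.7]. By compactness, one support works for all $r$ near $r^*$ and all unit vectors near $(\lambda^*)^\perp$. These include the directions of all large $m\in\Lambda$ when $\lambda$ is near $\lambda^*$. This proves (20).

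*Step 3: testing the kink.* The function $|v\cdot y|$ is not a polynomial. Hence there is a real $K\in C_c^\infty(\mathbb R^d)$ whose moments of order at most $d$ vanish and for which $\int K(v)|v\cdot y|\,dv=1$. By (19),

$$I_R:=\iint K(v)\Phi(\theta+v/R)\,dv\,d\mu(\theta)=\frac iR\int\Phi'(\theta)\int K(v)|\operatorname{Im}\ell_\theta(v)|\,dv\,d\mu(\theta)+O(R^{-1-\beta}).$$

Take the support of $\mu$ and the neighbourhood small. Then the inner integral is close to $1/\kappa$. By Lemma A.1, $\Phi'$ is nearly constant on the support, and its modulus is close to $\kappa$. So $|I_R|\ge1/(2R)$ for $R\ge R_0$.

On the other hand, $|\hat K(\xi)|\le C\min(|\xi|,|\xi|^{-1})^{d+1}$. Expanding $I_R$ in a Fourier series and using (20) proves (17).

Finally, the definition of $g_R$ and the count of points in $\Lambda$ give

$$g_R(m)\le R^{-(d-2)/2}\min(1,|m|/R)^2,\qquad\sum_{m\in\Lambda\setminus\{0\}}g_R(m)^2\le CR.$$

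In (17), apply Cauchy–Schwarz separately to the $N$ largest coefficients and to the rest. We obtain

$$c/R\le\sqrt N\,R^{-(d-2)/2}B_R+C\sqrt R\,\sigma_N(\hat\Phi).$$

Dividing by $\sqrt R$ gives (18). ∎

### A.6. Proof of Theorem 4.1

We first take Rayleigh gains. It is enough to obtain an exceptional probability bounded by a fixed multiple of $\varepsilon$.

*Step 1: upper bounds.* We have $\lceil N/2\rceil(f_N^*)^2\le\sigma_{\lfloor N/2\rfloor}(\mathbf f)^2$. So Theorem 3.2 gives, for all delays,

$$\mathbb E(f_N^*)^2\le CN^{-2\gamma_k}. \tag{21}$$

Both upper bounds in (5) follow from Markov's inequality.

*Step 2: lower bound for $\hat\Phi$.* As $T\to\infty$, $\lambda$ converges in law to the uniform distribution on $\Sigma$. By Lemma A.2, the neighbourhoods of Proposition A.3 cover almost all of $\mathcal B\times\Sigma$. We may take them open and relatively compact. Choose finitely many whose union $\Omega$ misses a part of $\mathcal B\times\Sigma$ of limiting probability at most $\varepsilon$. Since $\Omega$ is open,

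$$\mathbb P\big(r\in\mathcal B,\ (r,\lambda)\notin\Omega\big)\le2\varepsilon$$

for $T\ge T_0$. Smaller $T$ are excluded by $1\le N\le cT$ when $c$ is small. On $\Omega$, (18) holds with common constants $c_0$ and $R_0$.

Put $R=(A_1N)^{1/(d-1)}$. By (11), $B_R\le(C/\varepsilon)^{1/2}R^{-3/2}$ except with probability $\varepsilon$. For a large constant $A_1$, (18) then gives

$$\sigma_N(\hat\Phi)\ge\tfrac12c_0R^{-3/2} \tag{22}$$

for balanced gains, outside an event of probability $3\varepsilon$.

*Step 3: return to the taps.* For $Q\ge1$, call the delays *$Q$-free* if $m\cdot\mathbf n\ne0$ whenever $0<|m|\le2Q$. We claim that

$$\mathbb P(\text{the delays are not }Q\text{-free})\le CQ^{d-1}/T. \tag{23}$$

We may assume $2Q\le T$ and consider only primitive $m$. The lattice $m^\perp\cap\mathbb Z^d$ has covolume $\|m\|$ and contains $d-1$ independent vectors of length $O(T)$. Its Voronoi cell thus has diameter $O(T)$, and it has $O(T^{d-1}/|m|)$ points in $[1,T]^d$. Summing over $m$ and dividing by $\binom Td$ gives (23).

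For $Q$-free delays, the terms of (9) with $|m|\le Q$ fall on different taps. The other terms form a vector $\mathbf e(\theta)$ with $\int\|\mathbf e(\theta)\|^2d\theta\le B_Q^2$. Hence

$$|\sigma_N(\mathbf f(\theta))-\sigma_N(\hat\Phi)|\le\|\mathbf e(\theta)\|+B_Q .$$

Phase rotations change neither the law of the gains nor $\sigma_N(\hat\Phi)$. So for each fixed $Q$-free set of delays,

$$\mathbb E|\sigma_N(\mathbf f)-\sigma_N(\hat\Phi)|^2\le CQ^{-3}.$$

Take $Q=A_2R$ with a large constant $A_2$. The difference is then at most $\frac14c_0R^{-3/2}$ except with probability $\varepsilon$. Also, (23) is at most $\varepsilon$ when $N\le cT$ with $c$ small. With (22), this proves the lower bound for $\sigma_N(\mathbf f)^2$.

*Step 4: individual taps.* For every integer $b\ge2$,

$$\sigma_N(\mathbf f)^2\le bN(f_N^*)^2+\sigma_{bN}(\mathbf f)^2 .$$

By Theorem 3.2, the last term is at most $C\varepsilon^{-1}(bN)^{-3/(k-2)}$ except with probability $\varepsilon$. For a large constant $b$, this is at most half the lower bound from Step 3. Thus $f_N^*\ge cN^{-\gamma_k}$.

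*Step 5: other complex gains.* Let $D$ be the density of the new law $\mathbb P'$ relative to the Rayleigh law. For any event $E$ and any $t>0$,

$$\mathbb P'(E)\le t\,\mathbb P(E)+\mathbb E[D1_{\{D>t\}}].$$

Choose $t$ so that the last term is at most $\varepsilon$, and apply the Rayleigh case with $\varepsilon/t$.

*Step 6: real gains.* The lower bound (22) involves only $(r,\lambda)$. So does the matching upper bound for $\sigma_N(\hat\Phi)$, which follows from (11). Since $r$ has a density, both carry over as in Step 5.

On $\Omega$, Lemma A.1 shows that the Fejér mean of $\Phi$ of order $\lfloor Q\rfloor$ is uniformly within $CQ^{-1/(2k)}$ of $\Phi$. For $Q$-free delays, restricting this mean to the circle $\omega\mathbf n$ preserves its list of non-zero coefficients. Therefore

$$|\sigma_N(\mathbf f)-\sigma_N(\hat\Phi)|\le CQ^{-1/(2k)}$$

for all phases of the gains. Take $Q=A_2R^{3k}$ with $A_2$ large. Then (23) is small for $N\le cT^{1/(3k)}$, which gives both bounds on $\sigma_N(\mathbf f)$. The inequalities in Steps 1 and 4 give the bounds on $f_N^*$, after reducing $c$. ∎

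### A.7. Proofs of the Corollaries

*Corollary 4.2.* By (21), $\mathbb Ef_N^*\le CN^{-\gamma_k}$ for all delays, and there are at most $T+1$ taps. Rayleigh gains are balanced with positive probability. Applying Theorem 4.1 with $\varepsilon$ equal to half of that probability gives $\mathbb Ef_N^*\ge cN^{-\gamma_k}$ for $N\le cT$. Summing over $N$ gives the result. Bounded $T$ is covered by $\|\mathbf f\|_1\ge\|a\|$. ∎

*Corollary 4.3.* By Lemma A.2 we may assume that $(a,\lambda)$ is regular. Take rational points $\lambda^{(i)}\to\lambda$ in $\Sigma$. By Lemma A.1, a subsequence of the corresponding functions $\Phi_i$ converges uniformly to a continuous $\Phi$ with $|\Phi|=|P|$.

The functions $\Phi_i(t\lambda^{(i)})$ extend to entire functions that are bounded by $Ce^{\max(0,-\operatorname{Im}t)}$ and have no zeros in the open upper half-plane. By the theorems of Vitali and Hurwitz, $\Phi(t\lambda)$ has the same properties. So $e^{-it/2}\Phi(t\lambda)$ is the spectral factor. It is uniformly almost periodic, and by rational independence its Fourier coefficients are the numbers $\hat\Phi(m)$.

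Inequality (17) passes to the limit, because $g_R$ is summable. Since $d\ge4$, multiplying it by $R$ gives

$$c\le\sum_m|\hat\Phi(m)|\min(1,|m|/R)\qquad(R\ge R_0).$$

If the coefficients were absolutely summable, the right side would tend to zero as $R\to\infty$. ∎
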